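# The Price of Probing a Basis in Fisher Information-Based Network Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** In loss and jitter tomography on $n$ links, the A-optimal probe allocation has a closed form when the probed paths form a basis. We show that this restriction can cost a polynomial factor, even with the best basis and the best probing frequencies. There are planar networks with identical links (of loss rate at most $1/n$ in the loss model) and prescribed candidate paths in which every allocation on $n+k$ paths is $\Omega(n/(k+\sqrt n))$ times worse than optimal. This is tight up to a constant for $\sqrt n\le k\le n$, and it gives $\Omega(\sqrt n)$ for a basis. A gap of $n^{1/2-o(1)}$ persists in trees of depth two whose candidates are leaf-to-leaf paths of at most three links. If all candidates have at most two links, the gap is at most polylogarithmic. The worst-case exponent for a basis remains between $1/2$ and $1$.

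## I. Problem Formulation

### A. Network Model

We use the model of He et al. [1]. A network has a set $L$ of $n$ links and a prescribed set $P$ of candidate paths. The measurement matrix $A$ has one row $a_y^T$ per path $p_y$, the indicator vector of its links. We assume throughout that $A$ has full column rank. An *allocation* is a probability vector $\phi$ on $P$, from which the path of each probe is drawn.

### B. Loss and Jitter Tomography

Link $l$ has a parameter $\theta_l$. In both models, the Fisher information matrix (FIM) is determined by
$$M(\phi)=\sum_y \phi_y\,a_ya_y^T/\sigma_y^2 .$$

*1) Packet Loss Tomography:* Here $\theta_l\in(0,1)$ is a success rate and $\sigma_y^2=\prod_{l\in p_y}\theta_l^{-1}-1$. The FIM is $I(\theta;\phi)=\Theta^{-1}M(\phi)\Theta^{-1}$, where $\Theta=\operatorname{diag}(\theta)$.

*2) Delay Jitter Tomography:* Here $\theta_l>0$ is a variance and $\sigma_y^2=2(\sum_{l\in p_y}\theta_l)^2$. The FIM is $I(\theta;\phi)=M(\phi)$.

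For a nonzero weight vector $\omega\ge0$, the weighted A-criterion is $\Phi(\phi)=\sum_l\omega_lI^{-1}_{l,l}(\theta;\phi)$, with $\Phi=\infty$ if the FIM is singular. It is the per-probe Cramér–Rao bound on the weighted mean squared error. Unless stated otherwise, all weights equal one.

### C. Main Problem: The Price of a Basis

When $|P|=n$, Theorem 7 of [1] gives $\Phi(\phi)=\sum_yA_y(\theta)/\phi_y$, which is minimized by $\phi_y\propto\sqrt{A_y(\theta)}$. The case $|P|>n$ is left open there. The later paper [2] treats it heuristically, by first selecting a subset of the paths.

We ask how well any rule for selecting a basis can do, even one that knows $\theta$ and has unlimited computing time. Allowing also $k$ spare paths, define
$$R_k=\frac{\inf\{\Phi(\phi):|\operatorname{supp}\phi|\le n+k\}}{\inf_\phi\Phi(\phi)} .$$
Thus $R_0$ is the factor by which the best basis must increase its number of probes to match the optimal Cramér–Rao bound.

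### D. Results and Earlier Work

Nikolov, Singh and Tantipongpipat [3, Cor. 1.6] show that, for every $N\ge n$, some multiset of $N$ equally weighted measurements is within a factor $N/(N-n+1)$ of the A-optimum. Hence
$$R_k\le \frac{n+k}{k+1}. \tag{1}$$
Their matching lower bound concerns integer repetition counts. It says nothing about $R_k$, where the frequencies are free. Subset selection by volume sampling [4], [5] likewise keeps the row weights fixed.

Two other facts might suggest that $R_0$ is small. If only one link has positive weight, then $R_0=1$ by Elfving's theorem [6]. For the D-criterion, some basis has efficiency at least $1/e$ [7]. We know of no earlier lower bound on $R_0$ that grows with $n$.

We prove the following.

| Candidate paths | Link parameters | Result |
|---|---|---|
| $O(n)$ paths in a suitable planar network | identical; for loss, loss rate at most $1/n$ | $R_k=\Omega(n/(k+\sqrt n))$ (Theorem 5) |
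| leaf-to-leaf, at most three links, in a suitable depth-two tree | any values in a fixed compact range | $R_0\ge n^{1/2-o(1)}$ (Theorem 7) |
| at most two links, any network | arbitrary | $R_0=O((\log n\log\log n)^4)$ (Theorem 8) |

Together with (1), the first row determines the worst case of $R_k$ as $\Theta(1+n/k)$ for all $k\ge\sqrt n$. We do not determine it for $k=o(\sqrt n)$.

Excluding all bases by a union bound over a random construction follows Gluskin [8] and Szarek [9]. Lemma 2 is a block version of Kashin's theorem [10], proved by the net method of [11]. The recursion in Section III-C resembles the gradual dimension reduction of [12]. Splitting long equations into short ones, as in Lemma 6, is standard; see, e.g., [13].

## II. Preliminary

The letters $c,C$ denote positive absolute constants that may change from line to line. We write $s_1\ge s_2\ge\cdots$ for singular values, padded with zeros, and $\Pi_F$ for the orthogonal projection onto $F$. A matrix is *supported on* $S$ if its rows outside $S$ vanish.

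### A. Allocations and Linear Estimators

Let $\Lambda$ be diagonal, with entries $\sqrt{\omega_l}$ for jitter and $\sqrt{\omega_l}\,\theta_l$ for loss. Call $U\in\mathbb R^{|P|\times n}$ an *estimator* if $A^TU=\Lambda$, and put
$$\operatorname{cost}(U)=\sum_y\sigma_y\|U_y\|_2 ,$$
where $U_y$ is row $y$. The following is classical; see [6], [14].

**Lemma 1.** *If the FIM is invertible, then*
$$\Phi(\phi)=\min_U\sum_{y\in\operatorname{supp}\phi}\sigma_y^2\|U_y\|_2^2/\phi_y, \tag{2}$$
*where $U$ ranges over estimators supported on $\operatorname{supp}\phi$. If $S\subseteq P$ has rank $n$, the infimum of $\Phi$ over allocations supported on $S$ equals the minimum of $\operatorname{cost}(U)^2$ over estimators supported on $S$.*

*Proof.* Equation (2) is the Gauss–Markov theorem applied to each column. By Cauchy–Schwarz, the sum in (2) is at least $\operatorname{cost}(U)^2$, with equality for $\phi_y\propto\sigma_y\|U_y\|_2$. If this allocation has a singular FIM, mix in an arbitrarily small amount of the uniform allocation on $S$. ∎

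### B. Random Sign Matrices

A random sign matrix has independent uniform $\pm1$ entries. We use two standard facts [15, Thms. 4.6.1 and 6.2.1].

**(F1)** There is an absolute $\gamma\in(0,1/8]$ such that a $D\times d$ random sign matrix with $d\le4\gamma D$ has all $d$ singular values in $[\sqrt D/2,\,2\sqrt D]$ with probability at least $1-2e^{-cD}$.

**(F2)** (Hanson–Wright.) If $0\preceq N\preceq I$ has trace $\tau$ and $g$ is a random sign vector, then $\Pr(|g^TNg-\tau|\ge u)\le2\exp(-c\min\{u^2/\tau,u\})$.

In particular, if $G$ is a $D\times r$ random sign matrix and $F\subseteq\mathbb R^D$ is a fixed subspace, then
$$\Pr\big(\|G^T\Pi_F\|_F^2\ge2r\dim F+u\big)\le2e^{-cu}. \tag{3}$$

## III. Measurement Matrices Without a Good Basis

An estimator must cancel the parameters it is not estimating. With few spare rows, this confines its coefficients to a small subspace. We make every such subspace nearly orthogonal to the columns of interest, so the coefficients must be large. We also make them spread over many rows, so that no choice of frequencies can compensate.

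### A. Spread of the Coefficients

**Lemma 2.** *There is an absolute $\delta>0$ with the following property. Split $D$ rows into blocks of size $h$, fix an integer $\rho$ with $h\le\rho\le D$, and let $B$ be a $D\times b$ random sign matrix with $\gamma D\le b\le2\gamma D$. With probability at least $1-Ce^{-cD}$, the following holds for every $D\times\rho$ matrix $Q$ with orthonormal columns and $B^TQ=0$. Among the $D$ singular values of the $h\times\rho$ blocks $Q_i$, at least $\delta D$ are at least $\delta\sqrt{\rho/D}$.*

*Proof.* By (F1), we may assume $\|B\|\le2\sqrt D$. Suppose that some $Q$ has only $p<\delta D$ such singular values. Collect the corresponding left singular vectors in a block-diagonal $D\times p$ matrix $E$, and put $T=E^TQ$. Then $\|E\|,\|T\|\le1$ and $\|Q-ET\|_F\le\delta\sqrt\rho$.

There are at most $(e/\delta)^{\delta D}$ choices for the numbers of columns in the blocks of $E$. Given these numbers, each of $E$ and $T$ lies in the operator-norm unit ball of a space of dimension at most $\delta D\rho$. Take $\delta$-nets of these balls. Products of net points form a deterministic family of at most $(3/\delta)^{3\delta D\rho}$ matrices, one of which satisfies
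$$\|Q'\|\le1,\qquad\|Q-Q'\|_F\le3\delta\sqrt\rho .$$
For small $\delta$, it follows that $\|Q'\|_F^2\ge\rho/2$ and
$$\|B^TQ'\|_F^2\le36\delta^2D\rho\le\gamma D\rho/4 .$$

For a fixed $Q'$ with $\|Q'\|\le1$ and $\|Q'\|_F^2\ge\rho/2$, the mean of $\|B^TQ'\|_F^2$ is at least $\gamma D\rho/2$. By (F2), the last display then has probability at most $2e^{-c\gamma D\rho}$. Choose $\delta$ with $3\delta\ln(3/\delta)\le c\gamma/2$ and take a union bound. ∎

For $h=\rho=1$, the lemma gives
$$\|z\|_1\ge\delta^2\sqrt D\,\|z\|_2\qquad\text{whenever }B^Tz=0. \tag{4}$$

### B. A Dense Matrix

**Proposition 3.** *Let $b$ be sufficiently large, $d=2b$ and $D=\lfloor b/\gamma\rfloor$. There is a $D\times d$ sign matrix $V$ with distinct rows and $s_{d+1}([\mathbf 1\ V])\ge\sqrt D/2$ for which the following holds.*

*Let $k\ge0$, let $S$ be a set of at most $d+k+1$ rows having rank $d$, and let $J\subseteq\{1,\dots,b\}$ have size $r\ge1$. If vectors $u_j$ $(j\in J)$ are supported on $S$ and satisfy $V^Tu_j=e_j$, then*
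$$\sum_{j\in J}\|u_j\|_1^2\ge c\,r\,\frac{D}{k+r+D/r}.$$

*Proof.* Take $V$ random. With probability tending to one, its rows are distinct and (4) holds for its last $b$ columns. The singular value bound follows from (F1), since multiplying the rows of $[\mathbf 1\ V]$ by independent signs gives a random sign matrix.

For any $S$ and $J$, let $F_{S,J}$ be the space of vectors supported on $S$ and orthogonal to all columns outside $J$. This space is independent of the submatrix $V_J$ formed by the columns in $J$. There are at most $4^D$ pairs $(S,J)$. By (3), with probability tending to one, all of them satisfy
$$\|V_J^T\Pi_{F_{S,J}}\|_F^2\le2r\dim F_{S,J}+CD .$$
Fix a matrix $V$ with all these properties.

For $S$ as in the statement, $\dim F_{S,J}=|S|-(d-r)\le r+k+1$. The columns of $Y=(u_j)_{j\in J}$ lie in $F_{S,J}$, so
$$r=\operatorname{Tr}(V_J^TY)\le\|V_J^T\Pi_{F_{S,J}}\|_F\,\|Y\|_F .$$
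Combining this with (4) gives
$$\sum_j\|u_j\|_1^2\ge\delta^4D\|Y\|_F^2\ge\frac{\delta^4Dr^2}{2r(r+k+1)+CD}.\qquad∎$$

### C. A Sparse Matrix

Our realization by short paths will need several links per nonzero entry, so the dense matrix is too expensive. We instead build a hierarchy in which the losses of the levels multiply while their numbers of nonzero entries only add.

*1) Construction:* Fix a large integer $\lambda$, and put $m_j=\lambda^j$ and $D_j=\lambda^{j+1}$. The matrix $W_j$ is a list of linear forms, with $m_j$ of its unknowns designated as *targets*.

The matrix $W_0$ has a single target $\xi$ and the single row $\xi$, called a *terminal* row.

For $j\ge1$, take $\lambda^2$ disjoint copies of $W_{j-1}$, called *children*, and let $\zeta\in\mathbb R^{D_j}$ list their targets. Introduce the new targets $\xi\in\mathbb R^{m_j}$ and further unknowns $\eta\in\mathbb R^{\lceil\gamma D_j\rceil}$. Add the $D_j$ rows
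$$G_j\xi+B_j\eta-\zeta, \tag{5}$$
where $G_j$ and $B_j$ are sign matrices to be chosen.

The matrix $W_j$ has $m_j^2$ terminal rows and at most $3m_j^2$ rows in all. Each of the $t$ levels of $W_t$ contributes at most $\lambda^{2t+2}$ nonzero entries.

*2) Flows:* A *flow* is a matrix $f$, with one row for each row of $W_j$ and any number of columns, such that $W_j^Tf$ is supported on the targets. Its *value* $\partial f$ is the target part of $W_j^Tf$. Its *load* is the sum of $\|f_y\|_2$ over the terminal rows $y$.

By (5), a flow consists of flows $f_i$ in the children and a coefficient matrix $Z$ on the new rows. Writing $Z_i$ for the block of $Z$ belonging to child $i$, we have
$$Z_i=\partial f_i,\qquad B_j^TZ=0,\qquad\partial f=G_j^TZ. \tag{6}$$

For a set $S$ of rows, let $\nu(S)=|S|-\operatorname{rank}S$ be the dimension of its space of linear dependencies. Put $\pi_j=\prod_{i=1}^jD_i^{-1/2}$ and $\varepsilon=\delta/2$.

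**Proposition 4.** *There is an absolute $c_1>0$ such that, for all sufficiently large $\lambda$, the sign matrices can be chosen so that the following hold for every $j$.*

*(a) $W_j$ has a left inverse with entries in $[-1,1]$. The transpose $f^*$ of its target rows is a flow of value $I$ and load at most $2^j\lambda^{3j/2}\pi_j$.*

*(b) Every flow $f$ supported on a set $S$ with $\nu(S)\le m_j$ satisfies*
$$\operatorname{load}(f)\ge c_1^j\lambda^{2j}\pi_j\;s_{\lceil\varepsilon m_j\rceil}(\partial f).$$

*Proof.* Both claims hold for $j=0$. Fix $W_{j-1}$ and abbreviate
$$m=m_j,\quad h=m_{j-1},\quad D=D_j,\quad a=\lceil\varepsilon m\rceil,\quad\rho=\lceil a/2\rceil .$$
We assume $\lambda\ge2/\varepsilon$, so that $\rho\ge\varepsilon m/2\ge h$.

*Choice of the matrices.* Take $G=G_j$ and $B=B_j$ random. For each set $S$ of rows, let $F_S\subseteq\mathbb R^D$ consist of the $Z$-parts of the one-column flows supported on $S$. By (6), $F_S$ does not depend on $G$. There are at most $2^{3m^2}$ sets $S$. Hence (3), Lemma 2 and (F1) allow us to fix $G$ and $B$ such that:

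- $\|G^T\Pi_{F_S}\|_F\le Cm$ whenever $\dim F_S\le2m$;
- $B$ satisfies the conclusion of Lemma 2 for $h$ and $\rho$;
- $H=[G\ B]$ has full column rank, and its pseudoinverse satisfies $\|H^+\|\le2/\sqrt D\le1/2$.

*Proof of (a).* Recover the unknowns of the children recursively, add $\zeta$ to the rows (5), and apply $H^+$. By induction, the resulting map from all rows to $(\xi,\eta)$ has norm at most $\sqrt2\,\|H^+\|\le1$, which bounds the entries. Its restriction to the terminal rows has norm at most $2^j\pi_j$. The terminal part of $f^*$ therefore has Frobenius norm at most $\sqrt m\,2^j\pi_j$. Cauchy–Schwarz over the $m^2$ terminal rows gives (a).

*Proof of (b).* Let $s=s_a(\partial f)$, which we may assume is positive. A one-column flow of value zero is a linear dependency, so $\dim F_S\le m+\nu(S)\le2m$. Thus $s_\rho(G^T\Pi_{F_S})\le Cm/\sqrt\rho$.

We have $\partial f=G^T\Pi_{F_S}Z$ and $2\rho-1\le a$. The inequality $s_{2\rho-1}(XY)\le s_\rho(X)s_\rho(Y)$ therefore yields
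$$s_\rho(Z)\ge\frac{s\sqrt\rho}{Cm}.$$

Let $Q$ consist of the first $\rho$ left singular vectors of $Z$. Then $B^TQ=0$ and $Z_iZ_i^T\succeq s_\rho(Z)^2Q_iQ_i^T$ for every $i$.

By Lemma 2, at least $\varepsilon\lambda^2$ blocks $Q_i$ have at least $\varepsilon h$ singular values that are at least $\delta\sqrt{\rho/D}$. Otherwise the total number of such values would be less than $2\varepsilon\lambda^2h=\delta D$. For each of these blocks,
$$s_{\lceil\varepsilon h\rceil}(\partial f_i)\ge\frac{s\sqrt\rho}{Cm}\cdot\delta\sqrt{\frac\rho D}\ge\frac{\delta\varepsilon}{2C}\cdot\frac s{\sqrt D}. \tag{7}$$

Let $S_i$ be the part of $S$ in child $i$. Since $\sum_i\nu(S_i)\le\nu(S)\le\lambda h$, fewer than $\lambda$ children have $\nu(S_i)>h$. So at least $\varepsilon\lambda^2-\lambda\ge\varepsilon\lambda^2/2$ children satisfy both (7) and the hypothesis of (b). Summing their loads proves (b) with $c_1=\delta\varepsilon^2/(4C)$. ∎

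*Remark:* For flows of value $I$, the bounds in (b) and (a) differ by the factor $(c_1/2)^j\sqrt{m_j}$. The induction tracks an intermediate singular value because a value of rank one can always be produced optimally on a basis.

## IV. Application to Loss and Jitter Tomography

We now realize these matrices by simple paths in simple graphs. A link is identified with its unit vector, and a path with the sum of its links.

### A. Long Paths in a Planar Network

**Theorem 5.** *For every sufficiently large $n$ divisible by six, there is a planar network with $n$ links, maximum degree four and $O(n)$ candidate paths for which the following holds. Give all links the same jitter variance, or the same success rate in $[1-1/n,1)$. Then, for every $k\ge0$,*
$$R_k\ge\frac{c\,n}{k+\sqrt n}.$$
*Moreover, there are $n/6$ links such that, if $\omega$ is the indicator of any $r\ge1$ of them, then*
$$R_k\ge\frac{c\,n}{k+r+n/r}.$$

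*Proof.* Take $V$ from Proposition 3 with $b=n/6$, so that $n=3d$. The network is a chain of $d$ triangles. Triangle $j$ has the links
$$x_j=v_{j-1}v_j,\qquad x_j'=v_{j-1}w_j,\qquad x_j''=w_jv_j .$$
There are $2d$ *short* paths, namely $x_j'$ and $x_j+x_j''$. Each row $y$ of $V$ gives a *long* path from $v_0$ to $v_d$, which uses $x_j$ if $V_{yj}=1$ and uses $x_j',x_j''$ otherwise. With
$$\mu_j=\tfrac12(x_j+x_j'+x_j''),\qquad\xi_j=\tfrac12(x_j-x_j'-x_j''),$$
long path $y$ equals $\sum_j\mu_j+\sum_jV_{yj}\xi_j$.

Long paths have between $d$ and $2d$ links. For jitter, $\sigma_y^2$ is proportional to the squared length. For loss, it is within constant factors of the length times $\ln(1/\theta)$. So there is a number $\sigma$ with $\sigma^2\le\sigma_y^2\le C\sigma^2$ on long paths and $\sigma_y^2\le C\sigma^2/d$ on short paths. The common factor $\theta^2$ in the loss criterion cancels from $R_k$, and we drop it.

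*A good allocation.* Spread half the probes uniformly over the long paths and half over the short paths. By the singular value bound, each $\xi_j$ is a combination of long paths whose coefficient vector has norm at most $2/\sqrt D$. Each link is a bounded combination of one $\xi_j$ and two short paths. Hence $A$ has full column rank, and by (2) each link contributes at most $C\sigma^2$ to $\Phi$.

*Allocations with small support.* Suppose $\phi$ has an invertible FIM and uses at most $n+k$ paths. The long paths span at most $d+1$ dimensions, so $\phi$ uses at least $2d-1$ short paths. Its set $S$ of long paths thus has size at most $d+k+1$.

For $z\in\mathbb R^d$, give $(x_j,x_j',x_j'')$ the values $(z_j,0,-z_j)$. The short paths then vanish, and the long paths take the values $Vz$. It follows that the rows $S$ of $V$ have rank $d$. It also follows that the long-path coefficients $u_j$ in any representation of $x_j$ satisfy $V^Tu_j=e_j$.

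By (2) and Cauchy–Schwarz, link $x_j$ contributes at least $\sigma^2\|u_j\|_1^2$, for some such $u_j$ supported on $S$. By Proposition 3, any $r$ of the links $x_1,\dots,x_b$ together contribute at least $c\sigma^2r\,n/(k+r+n/r)$. This proves the second claim. For the first, sum over $\lfloor b/r\rfloor$ disjoint groups of size $r=\lceil\sqrt n\rceil$. ∎

*Remark:* A basis is optimal for one link of interest, but it can lose a factor $\Omega(r)$ for $r\le\sqrt n$ links. Also, by (1) and Theorem 5, guaranteeing $R_k\le\alpha$ for $2\le\alpha\le c\sqrt n$ takes $\Theta(n/\alpha)$ spare paths in the worst case.

### B. Three-Link Paths in a Tree

**Lemma 6.** *Let $t$ be sufficiently large, $\lambda=2^t$ and $m=\lambda^t$. There is a tree of depth two with $n_0\le m^2\lambda^3$ links, and an identifying set of leaf-to-leaf paths of at most three links, with the following property. When all $\sigma_y=1$ and $\Lambda=I$, every estimator supported on at most $n_0+m$ paths costs at least $c^t\sqrt m$ times the minimum cost.*

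*Proof.* Take $W_t$ from Proposition 4 and put $K=\lambda$.

*Step 1: short forms.* Call a linear form *short* if it is $x_1+x_2-x_3-x_4$, where terms may repeat or be absent. We make three changes to $W_t$, each time using fresh auxiliary unknowns.

- Replace a nonterminal row $\sum_{i=1}^p\pm x_i$ by the $p$ forms $\pm x_i+u_{i-1}-u_i$, with $u_0$ and $u_p$ absent. Their sum is the original row.
- Replace a terminal row $x$ by $x-2u_1,\ u_1-2u_2,\ \dots,\ u_{K-1}-2u_K,\ u_K$. Their combination with coefficients $1,2,\dots,2^K$ is $x$.
- For each target $\xi_a$, add an *amplifier* consisting of the forms $w_{a,i}-2w_{a,i-1}$ for $1\le i\le K$, where $w_{a,0}=\xi_a$. Their combination with coefficients $2^{K-i}$ is $w_{a,K}-2^K\xi_a$.

In each case, the stated combination is the only one, up to scaling, that cancels the intermediate unknowns. There are $O(t\lambda^{2t+2})$ short forms and unknowns.

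*Step 2: the tree.* Attach to a root one leaf link for each unknown. Attach three further leaf links $z_0,z_1,z_2$, with the three candidate paths $z_i+z_j$. These paths determine the three links. Substitute $z_0$ for every absent term.

For each short form $x_1+x_2-x_3-x_4$, attach a new node to the root by a link $g_0$, and give that node four leaf links $g_1,\dots,g_4$. Add the six candidate paths
$$x_i+g_0+g_i\quad(1\le i\le4),\qquad g_1+g_2,\qquad g_3+g_4 .$$
The five links $g_i$ occur in no other path. Up to scaling, the only combination of the six paths that cancels them has coefficients $(1,1,-1,-1,-1,1)$, and it equals the short form. Conversely, each $g_i$ is a bounded combination of these paths and $x_1,\dots,x_4$. The tree has $n_0=O(t\lambda^{2t+2})\le m^2\lambda^3$ links.

*Step 3: lower bound.* Let $U$ be an estimator supported on at most $n_0+m$ paths. These paths have rank $n_0$, so their dependency space has dimension at most $m$. Let $S$ consist of the rows of $W_t$ for which all six paths of each associated short form lie in the support.

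A dependency among the rows of $S$ lifts injectively to a dependency among supported paths. Here the coefficient of $z_0$ cancels automatically, since the four coefficients of each short form sum to zero. Thus $\nu(S)\le m$.

Consider the $m$ columns of $U$ that represent the links $w_{a,K}$. By the uniqueness statements above, they induce coefficients $2^Kf$ on the rows of $W_t$, where $f$ is a flow of value $I$ supported on $S$. The last short form of terminal row $y$ receives the coefficient vector $4^Kf_y$. Proposition 4(b) gives
$$\operatorname{cost}(U)\ge4^Kc_1^t\lambda^{2t}\pi_t. \tag{8}$$

*Step 4: upper bound.* Expand the left inverse in Proposition 4(a) through Steps 1 and 2. This represents every link outside the amplifiers by path coefficients of $\ell_1$-norm at most $2^Kn_0^{O(1)}$. The $m$ columns representing the targets together cost at most
$$C2^K\operatorname{load}(f^*)+n_0^{O(1)},$$
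because only terminal rows incur the factor $2^K$.

Stage $i$ of the amplifier of $\xi_a$ has six links. Each equals $O(2^i)$ times $\xi_a$, plus a combination of paths of $\ell_1$-norm $O(2^i)$. Different targets have disjoint amplifiers, so the matrix of these multipliers has operator norm $O(2^K)$. We obtain an estimator for all links, of cost at most
$$C4^K2^t\lambda^{3t/2}\pi_t+2^Kn_0^{O(1)}. \tag{9}$$
Since $\pi_t\ge2^{-t^3}$, $n_0=2^{O(t^2)}$ and $K=2^t$, the first term dominates for large $t$. Dividing (8) by (9) proves the lemma. ∎

**Theorem 7.** *Fix a compact interval $\mathcal I$, contained in $(0,1)$ for loss or in $(0,\infty)$ for jitter. There is $c_{\mathcal I}>0$ for which the following holds. Whenever $g:=n/(k+\sqrt n)\ge2$, there is a tree of depth at most two with at most $n$ links, and a candidate set of leaf-to-leaf paths of at most three links, such that*
$$R_k\ge c_{\mathcal I}\;g\,2^{-C\sqrt{\log g}}\qquad\text{for every }\theta\in\mathcal I^L .$$
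*In particular, $k=0$ gives $R_0\ge n^{1/2-o(1)}$.*

*Proof.* All $\sigma_y$ and all diagonal entries of $\Lambda$ lie between positive constants depending only on $\mathcal I$. Setting them to one changes $R_k$ by at most a constant factor. For bounded $g$, a three-leaf star suffices because $R_k\ge1$.

Otherwise, choose the largest $t$ with $4m\lambda^3\le g$, where $\lambda=2^t$ and $m=2^{t^2}$. Then
$$t\le\sqrt{\log_2g},\qquad m\ge g\,2^{-5t-6},\qquad n_0\le mg/4\le n .$$
Join $q=\lfloor n/n_0\rfloor$ copies of the tree from Lemma 6 at their roots. We have $q\ge2n/(mg)\ge2k/m$.

The measurement matrix is block diagonal, so minimum costs add over the copies. An identifying set with at most $k$ spare paths has at most $m$ spare paths in at least half of the copies. Lemmas 1 and 6 give $R_k\ge c^{2t}m/4$, which proves the claim. ∎

### C. Two-Link Paths

Three links per path are necessary for a polynomial gap. We use the theorem of Abraham and Neiman [16] in its distributional form. Every connected graph with positive edge lengths and at most $n$ vertices has a random spanning tree in which the expected distance between the ends of each edge is at most $\kappa=O(\log n\log\log n)$ times the length of that edge.

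**Theorem 8.** *If every candidate path has at most two links, then $R_0=O((\log n\log\log n)^4)$, for all $\theta$ and $\omega$ in either model.*

*Proof.* The *expense* of a combination $\sum_yu_ya_y$ is $\sum_y\sigma_y|u_y|$. Suppose each row $a_y$ is replaced by an equal combination of rows in $S$, of expense $E_y$. An estimator $U$ then becomes one supported on $S$, of cost at most $\sum_yE_y\|U_y\|_2$. We reach a basis by two random replacements, each with $\mathbb E E_y\le C\kappa\sigma_y$. Lemma 1 then gives $R_0\le C\kappa^4$.

Form a graph whose vertices are the links, with an edge of length $\sigma_y$ for each two-link path $y$. We treat its components separately. The alternating sum of the rows along a path from $a$ to $b$ equals $e_a\pm e_b$.

*First replacement.* Draw a spanning tree $T$ as above, and write $d_T(y)$ for the tree distance between the ends of $y$. An edge that closes an even cycle with $T$ is represented in $T$ at expense $d_T(y)$.

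If $y$ closes an odd cycle, call that cycle $\Gamma_y$ and put $\ell_y=\sigma_y+d_T(y)$. Treat a one-link path $y$ as a cycle $\Gamma_y$ with one vertex and one row, and put $\ell_y=\sigma_y$. In both cases, the unit vector of each vertex of $\Gamma_y$ is represented on $\Gamma_y$ at expense at most $\ell_y$. Since $A$ has full column rank, at least one such cycle exists.

Scan these cycles in increasing order of $\ell_y$. Keep $\Gamma_y$ if its tree distance from every previously kept cycle exceeds $\ell_y$. Each vertex of a discarded $\Gamma_y$ is within tree distance $2\ell_y$ of a kept cycle of length at most $\ell_y$. So row $y$ is represented on $T$ and the kept cycles at expense at most $6\ell_y$.

*Second replacement.* Merge all vertices of the kept cycles into a single vertex of $T$, and draw a spanning tree $T'$ of the resulting graph as above. The kept cycles are disjoint. Together with $T'$, they span all unit vectors and have one row per vertex, so they form a basis.

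An edge $y$ of $T$ outside this basis closes a cycle with $T'$. Since $T$ is acyclic, that cycle passes through the merged vertex. It corresponds to a path in $T$ of length $\sigma_y+d_{T'}(y)$ whose ends lie on kept cycles. These two cycles are different, because the vertices of a single kept cycle form a subpath of $T$.

By the selection rule, both cycles have length less than $\sigma_y+d_{T'}(y)$. The alternating sum along the path therefore represents row $y$ in the basis at expense at most $3(\sigma_y+d_{T'}(y))$. Taking expectations completes both replacements. ∎

*Remark:* The lower bounds use specially chosen candidate sets. They do not cover the case where every leaf-to-leaf path of a tree is available. For general candidate sets, the worst-case price of a basis lies between $c\sqrt n$ and $n$, and its exact order remains open.

## References

[1] T. He, C. Liu, A. Swami, D. Towsley, T. Salonidis, A. Iu. Bejan, and P. Yu, "Notes on Fisher information-based measurement design for network tomography," manuscript.

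[2] T. He, C. Liu, A. Swami, D. Towsley, T. Salonidis, A. Iu. Bejan, and P. Yu, "Fisher information-based experiment design for network tomography," *ACM SIGMETRICS*, 2015.

[3] A. Nikolov, M. Singh, and U. Tantipongpipat, "Proportional volume sampling and approximation algorithms for A-optimal design," *SODA*, 2019; arXiv:1802.08318.

[4] H. Avron and C. Boutsidis, "Faster subset selection for matrices and applications," *SIAM J. Matrix Anal. Appl.*, 2013.

[5] I. Kozyrev and A. Osinsky, "Subset selection for matrices by volume sampling," arXiv:2610.08576, 2026.

[6] G. Elfving, "Optimum allocation in linear regression theory," *Ann. Math. Statist.*, 1952.

[7] A. Nikolov, "Randomized rounding for the largest simplex problem," *STOC*, 2015.

[8] E. D. Gluskin, "Diameter of the Minkowski compactum is approximately equal to $n$," *Funct. Anal. Appl.*, 1981.

[9] S. J. Szarek, "Spaces with large distance to $\ell_\infty^n$ and random matrices," *Amer. J. Math.*, 1990.

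[10] B. S. Kashin, "Diameters of some finite-dimensional sets and classes of smooth functions," *Izv. Akad. Nauk SSSR Ser. Mat.*, 1977.

[11] A. E. Litvak, A. Pajor, M. Rudelson, and N. Tomczak-Jaegermann, "Smallest singular value of random matrices and geometry of random polytopes," *Adv. Math.*, 2005.

[12] D. Kane, R. Meka, and J. Nelson, "Almost optimal explicit Johnson–Lindenstrauss families," *RANDOM*, 2011.

[13] R. Kyng and P. Zhang, "Hardness results for structured linear systems," *FOCS*, 2017.

[14] G. Sagnol, "Computing optimal designs of multiresponse experiments reduces to second-order cone programming," *J. Statist. Plann. Inference*, 2011.

[15] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[16] I. Abraham and O. Neiman, "Using petal-decompositions to build a low stretch spanning tree," *SIAM J. Comput.*, 2019.
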